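\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Bs}{\mathcal{B}_s}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\jmin}{j_{\min}}

\title{A Short Proof of the Convergence Rates of\\
Adaptive Geometric Multiscale Approximations}
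\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Geometric Multi-Resolution Analysis (GMRA) approximates a probability
measure in $\RR^D$ by pieces of $d$-dimensional planes, fitted to $n$ samples on
a partition selected by thresholding. Liao and Maggioni proved that its error
decays at a rate which is independent of $D$ and adapts to the regularity of the
measure. We give a short proof of their theorem, for the same estimator and in
every intrinsic dimension. One elementary two-sided inequality for principal
component analysis controls both the bias and the variance, and the only result
we quote is Bernstein's inequality for random vectors. The proof also shows that
the quasi-orthogonality hypothesis of the original theorem always holds, with
constant $1$.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be independent samples from a probability measure $\rho$
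which lives on a set $\M\subset\RR^D$ that is approximately $d$-dimensional, with
$1\le d<D$. The goal is to learn from them a piecewise linear description of $\M$
which reconstructs a new sample accurately.

If $\M$ is close to one plane, this is achieved by Principal Component Analysis
(PCA). For curved sets, \citet{ACM} introduced GMRA, which runs PCA on each cell
of a tree of nested partitions. \citet{MMS} bounded its error when all the cells
are taken at one scale. \citet{LM} let the data choose the scale locally, by
refining a cell when this changes the approximation by more than a threshold.
Their main result (Theorem~8 there) says that, for $d\ge3$ and $\rho$ of
regularity $s$, the squared error is with high probability at most a constant
times
\[
\left(\frac{\log n}{n}\right)^{\frac{2s}{2s+d-2}},
\]
although the threshold does not involve $s$. It has companion statements for
$d=1,2$.

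This paper proves that theorem by a shorter route, and without its
quasi-orthogonality hypothesis. The starting point is the excess error incurred
when the principal plane of a measure is replaced by another plane. This excess
is at most the squared $L^2$ distance between the two projections, which turns
the bias into a telescoping sum. It is at least half the spectral gap times the
squared distance between the planes, which bounds the sampling error on each
cell. All three rates then follow from one integral bound,
Eq.~\eqref{eq:main}.

Section~\ref{sec:main} describes the estimator, states the theorem and discusses
earlier work. Section~\ref{sec:analysis} derives the theorem from four lemmas,
and Section~\ref{sec:disc} shows that two of the original hypotheses are
automatic. The lemmas are proved in the appendices.

\medskip
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector
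and the Frobenius norm of a matrix. The empirical measure is
$\hrho=\frac1n\sum_i\delta_{x_i}$, and $\|\cdot\|$, $\|\cdot\|_n$ are the norms
of $L^2(\rho)$, $L^2(\hrho)$. The identity map of $\RR^D$ is $X$, and $\one_C$ is
the indicator of $C$. A \emph{plane} is an affine subspace of dimension $d$, and
all projections are orthogonal.

\section{Main results}\label{sec:main}

\subsection{Multiscale partitions and trees}

The setting is that of \citet{LM}. A \emph{master tree} $\T$ consists of families
$\Lambda_j$, $j\ge\jmin$, of cells of positive measure, the root $\M$ being the
only cell of $\Lambda_{\jmin}$. Cells at different scales count as different
nodes even if they coincide as sets. For $C\in\Lambda_j$ put $r_C=2^{-j}$. Let
$c_C$ and $\lambda^C_1\ge\dots\ge\lambda^C_D$ be the mean and the covariance
eigenvalues of $\rho$ conditioned on $C$. We assume throughout that, for some
$a,\theta_1,\theta_2,\theta_3>0$ and $\theta_4\in(0,1)$:
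\begin{description}
\item[(A1)] each cell of $\Lambda_{j+1}$ lies in exactly one cell of $\Lambda_j$,
its parent, and no cell has more than $a$ children;
\item[(A2)] each $\Lambda_j$ is a partition of $\M$;
\item[(A3)] $\#\Lambda_j\le2^{jd}/\theta_1$;
\item[(A4)] $|x-c_C|\le R_C:=\theta_2r_C$ for $x\in C$;
\item[(A5)] $\lambda^C_d\ge\theta_3r_C^2/d$ and
$\lambda^C_{d+1}\le\theta_4\lambda^C_d$.
\end{description}
It is enough that these hold up to null sets, which we discard. By (A4) and (A5),
\begin{equation}\label{eq:gap}
\lambda_d^C-\lambda_{d+1}^C\ge\gamma R_C^2,
\qquad \gamma:=\frac{(1-\theta_4)\theta_3}{d\,\theta_2^2}\in(0,1].
\end{equation}
The tree does not depend on $x_1,\dots,x_n$. \citet{LM} build it from a second,
independent sample; that construction is a separate result and is not needed
here.

A \emph{proper subtree} is a set of cells which contains the root and the parent
of each of its other members. Its \emph{outer leaves} are the cells outside it
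whose parents are in it. If the subtree is finite, they partition $\M$.

\subsection{Empirical GMRA}

Let $P_C$ be the projection onto the principal plane of $C$, that is, the plane
through $c_C$ directed by the $d$ leading eigenvectors of the covariance. The
\emph{data master tree} $\T^n$ is the set of cells containing at least $d$
samples. For $C\in\T^n$, let $\hP_C$ be the projection onto a principal plane of
these samples. This plane contains their mean and minimizes the sum of their
squared distances.

An outer leaf of $\T^n$ has too few samples for PCA, so it needs a default
value. On cells outside $\T^n$ we allow any rule such that
\begin{equation}\label{eq:default}
|x-\hP_Cx|\le4R_C\qquad(x\in C).
\end{equation}
For instance, one may project onto any plane that meets $C$, or keep the parent's
plane if the parent is in $\T^n$. On $\T^n$ itself, \eqref{eq:default} follows
from (A4).

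For a partition $\Lambda$ into cells, set
$P_\Lambda=\sum_{C\in\Lambda}P_C\one_C$ and
$\hP_\Lambda=\sum_{C\in\Lambda}\hP_C\one_C$.

\subsection{Adaptive partitions}

The effect of refining a cell $C\in\Lambda_j$ is measured by
\begin{align*}
Q_C&=(P_{\Lambda_j}-P_{\Lambda_{j+1}})\one_C, & \Delta_C&=\|Q_C\|,\\
\hQ_C&=(\hP_{\Lambda_j}-\hP_{\Lambda_{j+1}})\one_C, & \hD_C&=\|\hQ_C\|_n.
\end{align*}
By (A4), $|x-P_Cx|\le R_C$ on $C$, and hence $|Q_C|\le2R_C\one_C$. Given
$\kappa>0$, \emph{adaptive GMRA} proceeds as follows.
\begin{enumerate}
\item Set $\tau_n=\kappa\sqrt{(\log n)/n}$.
\item Form the smallest proper subtree $\hT$ containing every $C\in\T^n$ with
$\hD_C\ge\tau_nr_C$.
\item Return $\hP_{\hL}$, where $\hL$ is the set of outer leaves of $\hT$.
\end{enumerate}
Regularity is defined by thresholding the true coefficients. For $\eta>0$, let
$\T_\eta$ be the smallest proper subtree containing every $C$ with
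$\Delta_C\ge\eta r_C$. Its \emph{weighted complexity}
\[
W(\eta)=\sum_{C\in\T_\eta}r_C^2
\]
is a nonincreasing function of $\eta$.

\begin{definition}[Model classes]\label{def:class}
For $d\ge3$ and $s>0$, let $p=\frac{2(d-2)}{2s+d-2}\in(0,2)$. We write
$\rho\in\Bs$ if $|\rho|_{\Bs}^p:=\sup_{0<\eta\le1}\eta^pW(\eta)$ is finite. For
$d=2$, let $|\rho|_{\log}:=\sup_{0<\eta\le1/2}W(\eta)/\log(1/\eta)$.
\end{definition}

\citet{LM} take these suprema over all $\eta>0$ and all admissible trees. Our
restriction to small $\eta$ and to the tree in use only weakens the hypotheses.

\begin{theorem}\label{thm:main}
Let $\nu>0$, $n\ge2$ and
\[
\kappa\ge\kappa_0:=150\,\theta_2\gamma^{-1}\sqrt{a(\nu+d+1)},
\qquad c_2:=2+a\theta_2^2/\theta_3 .
\]
With probability at least $1-c_2n^{-\nu}$,
\begin{equation}\label{eq:main}
\|X-\hP_{\hL}\|^2\le3\int_0^{2\tau_n}\eta\,W(\eta)\,d\eta .
\end{equation}
Consequently $\PP\{\|X-\hP_{\hL}\|\ge c_1\psi_n\}\le c_2n^{-\nu}$ in each of the
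following cases:
\begin{itemize}
\item[(i)] $d\ge3$ and $\rho\in\Bs$, with
$\psi_n=\big(\frac{\log n}{n}\big)^{\frac{s}{2s+d-2}}$ and
$c_1=c_1(d,s,\kappa,|\rho|_{\Bs})$;
\item[(ii)] $d=1$, with $\psi_n=\big(\frac{\log n}{n}\big)^{1/2}$ and
$c_1=c_1(\theta_1,\kappa)$;
\item[(iii)] $d=2$ and $|\rho|_{\log}<\infty$, with
$\psi_n=\big(\frac{\log^2n}{n}\big)^{1/2}$ and $c_1=c_1(\kappa,|\rho|_{\log})$.
\end{itemize}
\end{theorem}

Statements (i)--(iii) are the three conclusions of \citet[Theorem~8]{LM}. As in
that theorem, $\kappa_0$ is independent of $s$ and no constant depends on $D$. By
\eqref{eq:default} the error never exceeds $4\theta_22^{-\jmin}$, so taking
$\nu=1$ also gives $\EE\|X-\hP_{\hL}\|^2=O(\psi_n^2)$.

\subsection{Connection to previous works}

The closest work is the original proof \citep[Section~4 and Appendices~C,
D]{LM}. It adapts the analysis of regression trees by \citet{BCDDT}, and splits
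the error into four terms along unions and intersections of three trees. Local
means and covariances are estimated separately, after conditioning on the number
of samples in a cell. The estimates use a matrix Bernstein inequality with
intrinsic dimension, the Davis--Kahan theorem, and a comparison theorem for
empirical norms. The bias is controlled by assuming quasi-orthogonality. The
scheme of \citet{BCDDT} is also followed by \citet{LMV} for regression on
manifolds, and by \citet{CDR} for piecewise constant approximation. The proof
below has two error terms and one concentration inequality, and needs neither
the conditioning nor a perturbation theorem.

Several of its ideas are borrowed. The comparison of the empirical tree with
population trees, and the division into heavy and light cells, come from
\citet{BCDDT} and \citet{LM}. The integral in \eqref{eq:main} is a continuous
form of their sum over dyadic thresholds. Arguing deterministically on an event
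where all coefficients are accurate is standard in wavelet shrinkage
\citep{DJKP}. For linear subspaces, the lower bound in Lemma~\ref{lem:pca}, the
identity behind it, and its combination with empirical optimality are known; see
\citet[Section~4]{VL} and \citet[Proposition~2.2 and Lemma~2.6]{RW}. For
piecewise constant approximation, Lemma~\ref{lem:bias} is an equality, by
Pythagoras' theorem. We have not seen elsewhere the observation that it survives
as an inequality for local PCA, nor the count of cells in Lemma~\ref{lem:count}.

\section{Performance analysis of adaptive GMRA}\label{sec:analysis}

\subsection{Approximation error on a fixed partition}

Both error terms are controlled by the following inequality.

\begin{lemma}\label{lem:pca}
Let $\mu$ be a probability measure with bounded support, mean $c$ and covariance
eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Let $P$ be the projection onto its
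principal plane, $P'$ the projection onto any plane, and $\Pi,\Pi'$ their linear
parts. Then
\[
|P'c-c|^2+\frac{\lambda_d-\lambda_{d+1}}2\,|\Pi-\Pi'|^2
\le\int\big(|x-P'x|^2-|x-Px|^2\big)\,d\mu
\le\int|P'x-Px|^2\,d\mu .
\]
\end{lemma}

By the upper bound, refining a cell $C$ lowers the squared error by at most
$\Delta_C^2$. Summing down the tree gives the bias estimate.

\begin{lemma}\label{lem:bias}
If $\Lambda$ is the set of outer leaves of a proper subtree $\calS$, then
\[
\sum_{C\in\Lambda}\|(X-P_C)\one_C\|^2\le\sum_{C\notin\calS}\Delta_C^2 .
\]
\end{lemma}

\subsection{Stochastic error on all cells}

The tree is infinite, but few of its cells carry appreciable mass.

\begin{lemma}\label{lem:count}
$\sum_{C\in\T}\rho(C)^2\le8\theta_2^2/(3\theta_3)$.
\end{lemma}

In particular each $\T_\eta$ is finite, because $\Delta_C\ge\eta r_C$ forces
$\rho(C)\ge\eta^2/(4\theta_2^2)$. A union bound and the lower bound of
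Lemma~\ref{lem:pca} now control all the cells at once. Put
\[
\ep=2\sqrt{(\nu+d+1)\frac{\log n}{n}},\qquad
\sigma=\frac{15\,\theta_2\,\ep}{\gamma},
\]
so that $n\ep^2\ge d$, and the condition $\kappa\ge\kappa_0$ reads
$\tau_n\ge5\sqrt a\,\sigma$.

\begin{lemma}\label{lem:event}
With probability at least $1-c_2n^{-\nu}$, every $C\in\T$ satisfies:
\begin{itemize}
\item[(a)] $\|(\hP_C-P_C)\one_C\|\le\sigma r_C$ and
$\|(\hP_C-P_C)\one_C\|_n\le\sigma r_C$;
\item[(b)] $\big|\|Q_C\|_n-\Delta_C\big|\le\sigma r_C$;
\item[(c)] if $C\notin\T^n$, then $\Delta_C\le\sigma r_C$.
\end{itemize}
\end{lemma}

Lemmas~\ref{lem:pca}--\ref{lem:count} are proved in Appendix~\ref{app:det} and
Lemma~\ref{lem:event} in Appendix~\ref{app:event}.

\subsection{Proof of Theorem \ref{thm:main}}

We work on the event of Lemma~\ref{lem:event}, and write $\tau=\tau_n$ and
$I=\int_0^{2\tau}\eta W(\eta)\,d\eta$. Applying (a) to a cell $C$ and to its
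children, which are disjoint, gives
$\|\hQ_C-Q_C\|_n\le(1+\sqrt a/2)\sigma r_C$. Together with (b), this yields
\[
|\hD_C-\Delta_C|\le(2+\sqrt a/2)\,\sigma r_C\le\tau r_C/2 .
\]
Using (c) for the cells outside $\T^n$, we conclude that
\begin{equation}\label{eq:sandwich}
\hT\subset\T_{\tau/2}\qquad\text{and}\qquad
\Delta_C<2\tau r_C\ \text{ for all }C\notin\hT .
\end{equation}
In particular $\hT$ is finite and $\hL$ is a partition.

\medskip
\noindent\textbf{Bias.} By Lemma~\ref{lem:bias} and \eqref{eq:sandwich},
\[
\|X-P_{\hL}\|^2\le\sum_{C\notin\hT}\Delta_C^2
=\int_0^{2\tau}2\eta\sum_{C\notin\hT:\ \Delta_C\ge\eta r_C}r_C^2\;d\eta\le2I .
\]

\noindent\textbf{Variance.} Each cell of $\hL$ is a child of a cell of
$\T_{\tau/2}$. Since $W$ is nonincreasing, $I\ge\tau^2W(\tau/2)/8$. Hence (a)
gives
\[
\|P_{\hL}-\hP_{\hL}\|^2\le\sigma^2\sum_{C\in\hL}r_C^2
\le\frac{a\sigma^2}4\,W(\tau/2)\le\frac{\tau^2}{100}\,W(\tau/2)\le\frac{2I}{25}.
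\]
Thus $\|X-\hP_{\hL}\|\le\frac65\sqrt{2I}\le\sqrt{3I}$, which is \eqref{eq:main}.

\medskip
\noindent\textbf{Intrinsic dimension $d\ge3$.} By monotonicity,
$W(\eta)\le|\rho|_{\Bs}^p(1+\eta^{-p})$ for all $\eta>0$. As $\tau\le\kappa$, we
get $I\le|\rho|_{\Bs}^p\big(2\kappa^p+\frac4{2-p}\big)\tau^{2-p}$. This gives
(i), since $2-p=\frac{4s}{2s+d-2}$.

\medskip
\noindent\textbf{Intrinsic dimension $d=1$.} Assumption (A3) at the root gives
$2^{-\jmin}\le1/\theta_1$. Therefore
$W(\eta)\le\sum_{j\ge\jmin}2^{-j}/\theta_1\le2/\theta_1^2$ and
$I\le4\tau^2/\theta_1^2$, which gives (ii).

\medskip
\noindent\textbf{Intrinsic dimension $d=2$.} By monotonicity,
$\eta W(\eta)\le|\rho|_{\log}\,\eta\log(2+1/\eta)$ for all $\eta>0$. The right
side increases with $\eta$, so
$I\le4|\rho|_{\log}\,\tau^2\log(2+\sqrt n/\kappa)$, which gives (iii).\qed

\section{Discussions and extensions}\label{sec:disc}

\subsection{Quasi-orthogonality}

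\citet[Definition~7]{LM} assume that there is a constant $B_0$ such that
\[
\Big\|\sum_{C\notin\calS}Q_C\Big\|^2\le B_0\sum_{C\notin\calS}\|Q_C\|^2
\]
for every proper subtree $\calS$. Without this assumption they report rates with
half the exponent (Section~5.2 there). Summed scale by scale, the series on the
left telescopes to $\sum_{C\in\Lambda}(P_C-X)\one_C$, where $\Lambda$ is the set
of outer leaves of $\calS$. So Lemma~\ref{lem:bias} says that the assumption
always holds with $B_0=1$, even though the $Q_C$ need not be orthogonal.

\subsection{The hypothesis in dimension two}

The condition in (iii) is also automatic. Each cell of $\T_\eta$ other than the
root has mass at least $\eta^2/(4\theta_2^2)$. With (A3), this shows that for
$d=2$ a scale $j>\jmin$ contributes at most
$\min\{1/\theta_1,\ 4^{1-j}\theta_2^2/\eta^2\}$ to $W(\eta)$. Summing over $j$
gives $W(\eta)=O(\log(1/\eta))$ for $\eta\le1/2$.

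\appendix

\section{Proofs of Lemmas \ref{lem:pca}, \ref{lem:bias} and \ref{lem:count}}
\label{app:det}

\begin{proof}[Proof of Lemma \ref{lem:pca}]
Translate so that $c=0$. Then $Px=\Pi x$ and $P'x=v+\Pi'x$, where $v=P'0$
satisfies $\Pi'v=0$. Hence
\begin{equation}\label{eq:q}
q(x):=|x-P'x|^2-|x-Px|^2=|v|^2-2v^Tx+x^T(\Pi-\Pi')x .
\end{equation}
Let $e_1,\dots,e_D$ be orthonormal eigenvectors of the covariance for
$\lambda_1,\dots,\lambda_D$, the first $d$ spanning the range of $\Pi$. Put
$t_i=|(\Pi-\Pi')e_i|^2$. Then $e_i^T(\Pi-\Pi')e_i$ equals $1-|\Pi'e_i|^2=t_i$ for
$i\le d$, and $-|\Pi'e_i|^2=-t_i$ for $i>d$. Therefore
\[
\int q\,d\mu=|v|^2+\sum_{i\le d}\lambda_it_i-\sum_{i>d}\lambda_it_i,
\qquad
\int|P'x-Px|^2\,d\mu=|v|^2+\sum_{i\le d}\lambda_it_i+\sum_{i>d}\lambda_it_i ,
\]
and the upper bound follows. Since $\Pi-\Pi'$ has trace zero,
$\sum_{i\le d}t_i=\sum_{i>d}t_i=\frac12|\Pi-\Pi'|^2$, which gives the lower
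bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Let $E_C=\|(X-P_C)\one_C\|^2$. For each child $C'$ of $C$, apply the upper bound
of Lemma~\ref{lem:pca} to $\rho$ conditioned on $C'$, with $P'=P_C$. Multiplying
by $\rho(C')$ and summing, we get
\[
E_C\le\Delta_C^2+\sum_{C'\text{ child of }C}E_{C'} .
\]
Iterate this down to scale $J$. The remaining terms $E_{C'}$ add up to at most
$\theta_2^24^{-J}$, which tends to $0$. So $E_C$ is at most the sum of
$\Delta_{C'}^2$ over $C$ and its descendants. For distinct $C\in\Lambda$, these
families of cells are disjoint and lie outside $\calS$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
By (A5),
\[
\iint_{C\times C}|x-y|^2\,d\rho(x)\,d\rho(y)=2\rho(C)^2\sum_i\lambda_i^C
\ge2\theta_3\,r_C^2\,\rho(C)^2 .
\]
Dividing by $r_C^2$ and summing over the cells gives
\[
2\theta_3\sum_{C\in\T}\rho(C)^2\le
\iint\sum_{C\ni x,y}\frac{|x-y|^2}{r_C^2}\,d\rho(x)\,d\rho(y).
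\]
The terms of the inner sum are $4^j|x-y|^2$ for distinct $j$, and each is at most
$4\theta_2^2$ by (A4). So this sum is at most $16\theta_2^2/3$.
\end{proof}

\section{Proof of Lemma \ref{lem:event}}\label{app:event}

\subsection{Concentration inequality}

Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a Euclidean
space of any dimension, with $|\xi_i|\le b$ and $\sum_i\EE|\xi_i|^2\le V$.
Bernstein's inequality states that
\[
\PP\Big\{\Big|\sum_i\xi_i\Big|\ge t\Big\}
\le2\exp\Big(-\frac{t^2}{2V+2bt/3}\Big)\qquad(t>0).
\]
This is \citet[Theorem~3.4]{Pinelis}, weakened by the usual bound
$(1+u)\log(1+u)-u\ge u^2/(2+2u/3)$.

Let $f$ be a fixed scalar- or matrix-valued function with $|f|\le1$. Take
$\xi_i=f(x_i)-\int f\,d\rho$, $m=\max\{\ep,(\int|f|\,d\rho)^{1/2}\}$, $b=2$,
$V=nm^2$ and $t=n\ep m$. Then, outside an event of probability at most
$2e^{-n\ep^2/4}\le2n^{-\nu-2}$,
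\begin{equation}\label{eq:conc}
\Big|\int f\,d(\hrho-\rho)\Big|\le
\ep\max\Big\{\ep,\Big(\int|f|\,d\rho\Big)^{1/2}\Big\}.
\end{equation}
For $f=|g|^2$, inequality \eqref{eq:conc} implies
\begin{equation}\label{eq:norms}
\big|\|g\|_n-\|g\|\big|\le\ep .
\end{equation}
Indeed, if $u$ is the left side of \eqref{eq:norms}, then
$u\max\{u,\|g\|\}\le u(\|g\|_n+\|g\|)\le\ep\max\{\ep,\|g\|\}$.

\subsection{Heavy and light cells}

Call $C$ \emph{heavy} if $\rho(C)\ge4\ep^2$, and \emph{light} otherwise. Let $\F$
consist of the root and the children of the heavy cells. Every heavy cell is in
$\F$, and every light cell lies in a light cell of $\F$, namely the coarsest
light cell on its path to the root. Since $\ep^2\ge1/n$, Lemma~\ref{lem:count}
gives $\#\F\le1+a\theta_2^2n^2/(6\theta_3)$.

Let $z_C(x)=\big(1,(x-c_C)/R_C\big)\in\RR^{1+D}$. For each $C\in\F$ we require
\eqref{eq:conc} for the three functions
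\[
\one_C,\qquad |Q_C|^2/(2R_C)^2,\qquad \tfrac12\,z_Cz_C^T\,\one_C ,
\]
all of which are bounded by $1$ in norm. This fails with probability at most
$6n^{-\nu-2}\,\#\F\le c_2n^{-\nu}$. Assume from now on that it holds. By
\eqref{eq:norms},
\begin{equation}\label{eq:F}
\big|\sqrt{\hrho(C)}-\sqrt{\rho(C)}\big|\le\ep,\qquad
\big|\|Q_C\|_n-\Delta_C\big|\le2R_C\,\ep\qquad(C\in\F).
\end{equation}
Recall that $\sigma r_C=15R_C\ep/\gamma\ge15R_C\ep$.

\medskip
\noindent\textbf{Light cells.} Applying \eqref{eq:F} to a light cell of $\F$
containing $C$ shows that $\sqrt{\rho(C)}$ and $\sqrt{\hrho(C)}$ are both at most
$3\ep$. On $C$ we have $|\hP_C-P_C|\le5R_C$ by \eqref{eq:default}, and
$|Q_C|\le2R_C$. These bounds give (a), (b) and (c).

\medskip
\noindent\textbf{Heavy cells.} Here \eqref{eq:F} gives (b), and also
$\ep\le\sqrt{\hrho(C)}\le\frac32\sqrt{\rho(C)}$. So $C$ contains at least
$n\ep^2\ge d$ samples and belongs to $\T^n$. It remains to prove (a).

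Translate and rescale so that $c_C=0$ and $R_C=1$. Write $P_Cx=\Pi x$ and
$\hP_Cx=v+\hPi x$, and put $\delta^2=|v|^2+|\Pi-\hPi|^2$. The fitted plane
contains the sample mean, so its distance $|v|$ from the origin is at most $1$.
By \eqref{eq:q}, the function $q(x)=|x-\hP_Cx|^2-|x-P_Cx|^2$ equals
$z_C^TBz_C$, where
\[
B=\begin{pmatrix}|v|^2&-v^T\\-v&\Pi-\hPi\end{pmatrix},
\qquad |B|\le\sqrt3\,\delta .
\]
Since $\hP_C$ is the best fit to the samples, $\int_Cq\,d\hrho\le0$. Using first
Lemma~\ref{lem:pca} with \eqref{eq:gap}, and then Cauchy--Schwarz and
\eqref{eq:conc}, we obtain
\[
\frac\gamma2\,\rho(C)\,\delta^2\le\int_Cq\,d\rho\le\int_Cq\,d(\rho-\hrho)
\le|B|\,\Big|\int_Cz_Cz_C^T\,d(\rho-\hrho)\Big|
\le2\sqrt3\,\delta\,\ep\sqrt{\rho(C)} .
\]
Hence $\delta\le4\sqrt3\,\ep/(\gamma\sqrt{\rho(C)})$. On $C$ we have
$|\hP_Cx-P_Cx|\le|v|+|\Pi-\hPi|\le\sqrt2\,\delta$. Since $4\sqrt6<10$, this
becomes, in the original units,
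\[
\sup_{x\in C}|\hP_Cx-P_Cx|\le\frac{10R_C\,\ep}{\gamma\sqrt{\rho(C)}} .
\]
Multiplying by $\sqrt{\rho(C)}$, or by
$\sqrt{\hrho(C)}\le\frac32\sqrt{\rho(C)}$, gives (a).\qed

\end{document}
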